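# Complexity of the Maximum Weighted Digraph Partition Problem on Unit-Weight Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximum Weighted Digraph Partition problem, every arc carries a nonnegative weight and a matrix from a fixed family. We study the case in which the digraph is a tournament and all weights equal one. Families are finite and real, and algorithms may compare integer combinations of their entries exactly. For $2\times2$ matrices we prove a complete dichotomy, which has one more tractable case than on weighted digraphs. For $k\times k$ matrices we give a condition that makes the problem polynomial-time solvable, even for some families that are NP-hard on weighted digraphs. For families of more than $k(k+1)/2$ matrices whose entries avoid an algebraic hypersurface, the problem is NP-hard whenever the condition fails. Finally, we give three $3\times3$ matrices depending on $\alpha\in(1/4,3/4)$ for which the problem is polynomial if $\alpha$ is rational, NP-hard if $\alpha$ is irrational and not Liouville, and, assuming $\mathsf{NP}\not\subseteq\textsf{io-SUBEXP}$, neither if $\alpha$ is Liouville.

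## 1 Introduction

Deligkas, Eiben, Gutin, Neary and Yeo [9] introduced the Maximum Weighted Digraph Partition problem (MWDP). They showed that one dichotomy governs it on arbitrary, oriented and symmetric digraphs, and asked for an extension from two parts to $k$ parts. Their reduction to symmetric digraphs inserts arcs of weight zero, and the same device would turn any oriented graph into a tournament. We ask what happens when it is unavailable: *what is the complexity of the problem if every two vertices interact, all with the same weight?*

**Maximum Weighted Tournament Partition, MWTP($\mathcal F$).** Fix $k\ge2$ and a finite family $\mathcal F$ of real $k\times k$ matrices. An instance consists of

- a tournament $T$ on $n$ vertices;
- an assignment $f:A(T)\to\mathcal F$.

Let $P=(X_1,\dots,X_k)$ be a partition of $V(T)$, with empty parts allowed. An arc $uv$ with $u\in X_i$ and $v\in X_j$ earns the $(i,j)$ entry of $f(uv)$. The task is to find a partition for which the total $w^P(T)$ is largest.

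NP-hardness refers to polynomial-time Turing reductions. To handle real entries, an algorithm may test the sign of $c_0+\sum c_im_i$, where the $m_i$ are the entries of $\mathcal F$ and the $c_i$ are integers written in unary. For algebraic entries, this is an ordinary polynomial-time computation. The tests with all $|c_i|\le N$ have only $N^{O(1)}$ possible *sign patterns*, since these are the faces of a hyperplane arrangement in fixed dimension. A rational point in each face can be listed in time $N^{O(1)}$. When the final answer can be verified, the tests can therefore be removed by trying all patterns. In particular, MWTP($\mathcal F$) cannot be both polynomial and NP-hard unless $\mathsf P=\mathsf{NP}$.

For a matrix $M$ and distinct $a,b\in[k]$, put
$$\delta_M(a,b)=m_{aa}+m_{bb}-m_{ab}-m_{ba}.$$
For $k=2$ we need four properties of $\mathcal F$. The first three are those of [9].

- **Property (a):** $\delta_M(1,2)\ge0$ for all $M\in\mathcal F$.
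- **Property (b):** $m_{11}$ is a largest entry of $M$ for all $M\in\mathcal F$.
- **Property (c):** $m_{22}$ is a largest entry of $M$ for all $M\in\mathcal F$.
- **Property (d):** $\delta_M(1,2)$ is the same for all $M\in\mathcal F$.

**Theorem 1.** *Let $k=2$. If $\mathcal F$ has one of Properties (a)–(d), then MWTP($\mathcal F$) is polynomial-time solvable. Otherwise it is NP-hard.*

For general $k$, let $K(\mathcal F)$ be the convex hull of the matrices of $\mathcal F$ and their transposes. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^k$, with vertices $e_1,\dots,e_k$. Call a pair $a\ne b$ *contested* if there are $\mu\in\Delta$ and matrices $A_{cd}=A_{dc}^{\top}$ and $B_c$ in $K(\mathcal F)$, for $c,d\in[k]$, such that

1. the maximum of $\sum_{c,d}\mu_c\mu_d\,x_c^{\top}A_{cd}x_d$ over $x_1,\dots,x_k\in\Delta$ is attained at $(e_1,\dots,e_k)$;
2. the vector $h=\sum_c\mu_cB_ce_c$ satisfies $h_a=h_b=\max_ih_i$.

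Informally, $\mu$ lists the proportions of the parts in a large optimal partition, and some further vertex would be undecided between $X_a$ and $X_b$.

- **Property ($*$):** $\delta_M(a,b)>0$ for every contested pair $a,b$ and every $M\in\mathcal F$.

This is a first-order statement about the entries of $\mathcal F$, so it is decidable when they are algebraic [4]. It always holds if $\delta_M(a,b)>0$ for all $M\in\mathcal F$ and all $a\ne b$. Our main result is the following.

**Theorem 2.** *Let $k\ge2$.*

1. *If $\mathcal F$ has Property ($*$), then MWTP($\mathcal F$) is polynomial-time solvable.*
2. *For each $m>k(k+1)/2$ there is a nonzero integer polynomial $\Pi$ in $mk^2$ variables with the following property. If $\mathcal F$ consists of $m$ matrices, $\Pi(\mathcal F)\ne0$ and Property ($*$) fails, then MWTP($\mathcal F$) is NP-hard.*

Degenerate families can behave very differently. For $\alpha\in(1/4,3/4)$, let $\beta=\alpha(1-\alpha)$ and $\mathcal F_\alpha=\{Z,R,S\}$, where
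$$Z=\begin{bmatrix}0&0&0\\0&-2\alpha^2&2\beta\\0&2\beta&-2(1-\alpha)^2\end{bmatrix},\quad R=Z-\beta\begin{bmatrix}0&0&0\\1&1&1\\1&1&1\end{bmatrix},\quad S=Z-2\beta\begin{bmatrix}0&0&0\\1&0&0\\1&0&0\end{bmatrix}.$$
Write $\|x\|$ for the distance from a real $x$ to the nearest integer. An irrational $\alpha$ is *Liouville* if, for every $d$, infinitely many positive integers $q$ satisfy $\|q\alpha\|<q^{-d}$. The hypothesis $\mathsf{NP}\not\subseteq\textsf{io-SUBEXP}$ says that, for some $L\in\mathsf{NP}$ and $\varepsilon>0$, no $O(2^{n^\varepsilon})$-time algorithm decides $L$ correctly on all inputs of infinitely many lengths.

**Theorem 3.** *Let $\alpha\in(1/4,3/4)$.*

1. *If $\alpha$ is rational, then MWTP($\mathcal F_\alpha$) is polynomial-time solvable.*
2. *If $\alpha$ is irrational and not Liouville, then it is NP-hard.*
3. *If $\alpha$ is Liouville and $\mathsf{NP}\not\subseteq\textsf{io-SUBEXP}$, then it is neither.*

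Every irrational algebraic number falls under part 2. So, unless $\mathsf P=\mathsf{NP}$, no Boolean combination of polynomial inequalities describes all tractable families for $k=3$. Under the hypothesis of part 3, two is the largest number of parts for which a dichotomy holds for all real families.

Section 2 gives applications. The polynomial parts of Theorems 1 and 2 are proved in Section 3. The key fact is that few vertices of an optimal partition are close to undecided, which lets us halve the distance to an optimum with constantly many guesses. Section 4 shows that a large block of undecided vertices can encode MaxCut. Section 5 proves Theorem 3.

MWDP is a finite-valued constraint satisfaction problem. With unrestricted instances and rational entries, such problems were classified by Cohen, Cooper, Jeavons and Krokhin [6] for $k=2$ and by Thapper and Živný [16] for all $k$. Neither theorem decides the complexity on complete instances. For those, earlier work includes satisfiability with lists [10], approximation [2, 3, 5, 12], and NP-hardness of exact optimization for broad classes of predicates [1, 2]. Objectives that depend on part sizes, as under Property (d), are studied in [7]. We know of no earlier classification of exact optimization on complete instances for general matrices, even for $k=2$.

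## 2 Applications of MWTP in Games and Graph Theory

### 2.1 Round-robin polymatrix games

Fix a finite set of two-player games with $k$ actions. Every two of $n$ players play one of these games, and each player uses the same action throughout. If $u$ and $v$ have payoff matrices $P^{uv}$ and $P^{vu}$, with rows indexed by the owner's action, then their joint welfare is given by $P^{uv}+(P^{vu})^{\top}$. Maximizing welfare is thus an instance of MWTP, and Theorem 1 classifies it for $k=2$.

Call a game a *strict coordination game* if each player's unique best reply is to copy the opponent. Then $\delta_P(a,b)=(p_{aa}-p_{ba})+(p_{bb}-p_{ab})>0$ for both payoff matrices, so Theorem 2 applies.

**Corollary 4.** *For every fixed finite set of strict coordination games with $k$ actions, a welfare-optimal profile of a round-robin game can be found in polynomial time.*

### 2.2 Cuts and clusterings

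Let $k=3$, and let $\mathcal F$ consist of the identity matrix $I$ and the three matrices $I+e_c\mathbf 1^{\top}$. On weighted digraphs, a heavy pendant arc with matrix $I+e_c\mathbf 1^{\top}$ forces its tail into $X_c$. Hence MWDP($\mathcal F$) contains the NP-hard three-terminal cut problem [8]. But every $\delta_M(a,b)$ equals 2, so MWTP($\mathcal F$) is polynomial.

On the other hand, $\{\operatorname{diag}(1,0),\operatorname{diag}(-1,0)\}$ has none of Properties (a)–(d). So the 2-color-difference problem of [9] stays NP-hard on unweighted complete graphs. The $2\times2$ family $\{I,\mathbf{11}^{\top}-I\}$ similarly recovers the known hardness of cluster editing with two clusters [15].

## 3 Proving the Polynomial Parts of the Dichotomies

For an arc $uv$, put $M_{uv}=f(uv)$ and $M_{vu}=f(uv)^{\top}$. We identify a partition with a labelling $x:V(T)\to[k]$. The *field* at $v$ is the vector $g^x_v\in\mathbb R^k$ given by
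$$g_v^x(i)=\sum_{u\ne v}M_{vu}(i,x_u).$$
If $x$ is optimal, then $g^x_v$ is largest at $x_v$. The *margin* of $v$ is the difference between the two largest coordinates of $g_v^x$.

**Lemma 5.** *If $\mathcal F$ has Property ($*$), then there is a constant $C\ge1$ such that, for every optimal labelling and every $t\ge0$, at most $C(t+1)$ vertices have margin at most $t$.*

**Proof:** Fix $a\ne b$ and let $Y=\{v\in X_a: g^x_v(a)-g^x_v(b)\le t\}$. It suffices to show that $|Y|=O(t+1)$.

**Case 1: the pair $a,b$ is contested.** Let $\delta_0=\min_{M\in\mathcal F}\delta_M(a,b)>0$. Moving all of $Y$ to $X_b$ changes the weight by
$$\sum_{v\in Y}\bigl(g^x_v(b)-g^x_v(a)\bigr)+\sum_{\{u,v\}\subseteq Y}\delta_{M_{uv}}(a,b)\ \ge\ -t|Y|+\delta_0\binom{|Y|}2 .$$
The change is not positive, so $|Y|\le1+2t/\delta_0$.

**Case 2: the pair is not contested.** We claim that there are $\varepsilon>0$ and $n_0$ such that $g^x_v(a)-g^x_v(b)\ge\varepsilon n$ whenever $n\ge n_0$, $x$ is optimal and $v\in X_a$. Given this, $Y\neq\emptyset$ implies $|Y|\le n\le n_0+t/\varepsilon$.

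Suppose the claim fails. Take instances with $n\to\infty$, optimal labellings, and vertices $v\in X_a$ with $g^x_v(a)-g^x_v(b)=o(n)$. Average $M_{uu'}$ over distinct $u\in X_c$, $u'\in X_d$, and average $M_{vu}$ over $u\in X_c\setminus\{v\}$. For an empty average, use a fixed symmetric member of $K(\mathcal F)$. Along a subsequence, these averages converge to matrices $A_{cd}$ and $B_c$, respectively, and $|X_c|/n\to\mu_c$.

Given $y_1,\dots,y_k\in\Delta$, relabel each vertex of $X_c$ independently according to $y_c$. The expected weight is
$$\frac{n^2}2\Bigl(\sum_{c,d}\mu_c\mu_d\,y_c^{\top}A_{cd}y_d+o(1)\Bigr).$$
It is at most the optimum, which is obtained for $y_c=e_c$. This gives condition 1 in the definition of a contested pair. Also $g^x_v/n\to\sum_c\mu_cB_ce_c$, which gives condition 2. So the pair is contested, a contradiction. $\square$

The next lemma is a form of the low-rank approximation of Frieze and Kannan [11]. We include a deterministic proof.

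**Lemma 6.** *Fix a rational $\eta>0$. Given a rational $N\times N$ matrix $G$ with entries in $[-1,1]$, we can find in polynomial time a set $\Xi$, of size bounded in terms of $\eta$, such that every $\chi\in\{0,1\}^N$ satisfies $\|G\chi-\xi\|_2\le2\eta N^{3/2}$ for some $\xi\in\Xi$.*

**Proof:** Maintain a subspace $L$, initially zero. Let $P$ be the orthogonal projection onto $L$, and let $H=(I-P)G$. While some column $r$ of $H$ has $\|H^{\top}r\|_2^2>\eta^4N^3$, add $r$ to $L$. As $\|r\|_2^2\le N$, this lowers the squared Frobenius norm of $H$ by $\|H^{\top}r\|_2^2/\|r\|_2^2>\eta^4N^2$. So there are at most $\eta^{-4}$ steps.

At the end, $\|H\|_{\rm op}^4\le\|H^{\top}H\|_F^2\le\eta^4N^4$, and hence $\|H\chi\|_2\le\eta N^{3/2}$. The vector $PG\chi$ lies in the ball of radius $N^{3/2}$ in $L$. The added columns form an orthogonal basis of $L$, and we let $\Xi$ be a grid in this basis that approximates the ball to within $\eta N^{3/2}$. $\square$

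Our algorithm separates clear vertices from doubtful ones, as do the approximation schemes of Karpinski and Schudy [12]. Lemma 5 lets us repeat this at every scale and reach an exact optimum.

**Theorem 7.** *If $\mathcal F$ has Property ($*$), then MWTP($\mathcal F$) is polynomial-time solvable.*

**Proof:** Scale $\mathcal F$ so that its entries lie in $[-1,1]$. We compute fields from rational approximations of the entries, in $[-1,1]$ and accurate to $1/n$. This causes an error of at most 1 in each coordinate. Fix an optimal labelling $x$ and let $C$ be as in Lemma 5.

**Claim A:** *Given a labelling $y$ and $t\ge24C$, we can compute in polynomial time a list of $O(1)$ labellings such that, if $y$ is within Hamming distance $t$ of $x$, then one of them is within distance $t/2$ of $x$.*

**Proof of Claim A:** Suppose $y$ is within distance $t$ of $x$. The computed fields of $y$ differ from the fields of $x$ by at most $2t+1\le3t$ in each coordinate. Let $U$ be the set of vertices whose two largest computed coordinates differ by at most $6t$. For $v\notin U$, the largest coordinate is at $x_v$, so we know $x_v$. Every vertex of $U$ has margin at most $12t$, so $|U|\le13Ct$.

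Let $N=k|U|$. Let $G$ be the matrix indexed by $U\times[k]$ whose $((v,i),(u,j))$ entry is the approximation of $M_{vu}(i,j)$, or zero if $u=v$. Let $\chi$ be the indicator vector of $\{(u,x_u):u\in U\}$. Up to an error of 1 per coordinate, the fields of $x$ on $U$ equal $g_0+G\chi$, where $g_0$ is the known contribution of the vertices outside $U$.

For each $\xi$ given by Lemma 6, label every $v\in U$ by a largest of its $k$ coordinates in $g_0+\xi$. Together with the known labels outside $U$, this defines the list.

Take $\xi$ with $\|G\chi-\xi\|_2\le2\eta N^{3/2}$, and put $\rho=1/(16C)$. A wrongly labelled vertex either has margin at most $2(\rho t+1)$, or has a coordinate in which $\xi$ and $G\chi$ differ by more than $\rho t$. There are at most $C(2\rho t+3)\le t/4$ vertices of the first kind. The number of the second kind is at most
$$\frac{4\eta^2N^3}{\rho^2t^2}\le\frac{4\eta^2(13kC)^3}{\rho^2}\,t,$$
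which is at most $t/4$ for a small enough constant $\eta$. This proves the claim.

Start with any labelling and $t=n$. Apply Claim A recursively to every labelling produced, halving $t$ each time, until $t<24C$. The recursion tree has bounded degree and depth $O(\log n)$, so it has polynomial size. Some leaf is within distance $24C$ of $x$. List all labellings within that distance of a leaf, and select the best by exact comparisons. $\square$

**Proposition 8.** *If $k=2$ and $\mathcal F$ has one of Properties (a)–(d), then MWTP($\mathcal F$) is polynomial-time solvable.*

**Proof:** Under (a), (b) or (c), the problem is polynomial on all digraphs [9, Theorem 1]. To apply that algorithm, first replace the entries by rationals having the same sign pattern for coefficients up to $n^2$.

Under (d), let $\delta$ be the common value, and let $z_v\in\{0,1\}$ indicate whether $v\in X_2$. An arc $uv$ with matrix $M$ earns $m_{11}+(m_{21}-m_{11})z_u+(m_{12}-m_{11})z_v+\delta z_uz_v$. Up to a constant, the total is therefore $\sum_{v\in X_2}h_v+\delta\binom{|X_2|}2$, for easily computed numbers $h_v$. For each value of $|X_2|$, take the vertices with the largest $h_v$, and return the best of these $n+1$ partitions. $\square$

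## 4 Proving the NP-Hardness Parts of the Dichotomies

We give one reduction in Section 4.1. It is applied to $k=2$ in Section 4.2 and to arbitrary $k$ in Section 4.3.

### 4.1 Proving NP-Hardness from a Split Block

A *block instance* for $\mathcal F$ has finitely many blocks $i$, with sizes $s_i>0$, and matrices $A_{ij}=A_{ji}^{\top}\in K(\mathcal F)$, including for $i=j$. Its objective is
$$Q(x)=\sum_{i,j}s_is_j\,x_i^{\top}A_{ij}x_j,\qquad x_i\in\Delta .$$
Tournaments simulate block instances by a pseudorandom blow-up, a technique used for fully dense problems by Ailon and Alon [1].

**Lemma 9.** *Fix $r\ge2$. Suppose the sizes are integers with sum $s$, and each $A_{ij}$ is given as the average of a list of $r$ matrices from $\mathcal F$ and their transposes. Given an integer $p\ge2$, we can build in time polynomial in $s$ and $p$ an instance of MWTP($\mathcal F$) from any optimal partition of which we can read off an $x$ with $Q(x)\ge\max Q-O(s^2/p)$.*

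**Proof:** Let $d=\lceil2\log_2p\rceil$ and $N=r^d$. Replace block $i$ by a set $V_i$ consisting of $ps_i$ *cells*, each a copy of $\mathbb Z_r^d$. Order the cells, and index the lists by $\mathbb Z_r$. If $u\in V_i$ lies in an earlier cell than $v\in V_j$, let $M_{uv}$ be member number $\langle u,v\rangle$ of the list for $A_{ij}$. A transpose is realized by directing the arc from $v$ to $u$. Arcs inside cells are arbitrary.

If $\omega$ is an $r$th root of unity of order $r'\ge2$, then the matrix $(\omega^{ab})_{a,b\in\mathbb Z_r}$ has operator norm $r/\sqrt{r'}\le r/\sqrt2$. Its $d$th tensor power $(\omega^{\langle u,v\rangle})$ thus has norm at most $N/p$. By Fourier inversion, for subsets $Y,Y'$ of two different cells, each value of $\langle u,v\rangle$ occurs on $Y\times Y'$ a number of times within $N^2/p$ of $|Y||Y'|/r$.

For a partition $P$, put $x_i(c)=|V_i\cap X_c|/|V_i|$. There are at most $psN^2$ pairs inside cells, so summing over pairs of cells gives
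$$2w^P(T)/(pN)^2=Q(x)+O(s^2/p).$$
Every choice of vectors $x_i\in\Delta$ is within $1/p$, in each coordinate, of one that comes from a partition. The lemma follows. $\square$

A block $W$ is *split between $a$ and $b$* if every maximizer $x$ of $Q$ satisfies
$$x_W(a)>0,\qquad x_W(b)>0,\qquad \frac{\partial Q}{\partial x_W(c)}<\frac{\partial Q}{\partial x_W(a)}\quad\text{for all }c\notin\{a,b\}.$$
The last condition forces $x_W(c)=0$ for $c\notin\{a,b\}$.

**Theorem 10.** *Suppose some block instance for $\mathcal F$ has a block $W$ split between $a$ and $b$, and $\delta_M(a,b)$ is not constant on $\mathcal F$. Then MWTP($\mathcal F$) is NP-hard.*

**Proof:** By compactness, the maximizers of a slightly perturbed instance lie near maximizers of the original one, so $W$ stays split. We may therefore assume that the sizes are rational, and that each $A_{ij}$ is a convex combination of all the matrices of $\mathcal F$ and their transposes with positive rational coefficients.

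Let $\nu(x)=\sum_{c\notin\{a,b\}}x_W(c)$. There is a $\gamma>0$ such that
$$Q(x)\le\max Q-\gamma\,\nu(x)\quad\text{for all }x.\tag{1}$$
Indeed, near the compact set of maximizers $\nu(x)$ is small, and moving this mass to $a$ raises $Q$ at a rate bounded away from zero. Elsewhere, $Q$ is bounded away from its maximum.

Put $z=e_a-e_b$, so that $\delta_M(a,b)=z^{\top}Mz$. Choose $M,M'\in\mathcal F$ with $z^{\top}(M-M')z>0$, and let $D$ be the symmetric part of $M-M'$. For small rational $\varepsilon>0$, the matrices $A_{WW}\pm\varepsilon D$ are still rational convex combinations as above. Fix a maximizer $x^*$ and a rational $\sigma$ with $0<\sigma<s_W\min\{x^*_W(a),x^*_W(b)\}$.

We reduce from MaxCut. Given a graph $G$ on $[n]$, divide $W$ into blocks $i^+,i^-$ of size $\sigma/(2n)$ for $i\in[n]$, and a remainder of size $s_W-\sigma$. All of them inherit the matrices of $W$. For each edge $ij$ and signs $\tau,\tau'$, add $-\varepsilon\tau\tau'D$ to the matrix between $i^\tau$ and $j^{\tau'}$. The new objective is
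$$Q'(x)=Q(\bar x)-\frac{\varepsilon\sigma^2}{2n^2}\sum_{ij\in E(G)}y_i^{\top}Dy_j,$$
where $y_i=x_{i^+}-x_{i^-}$, and $\bar x$ is obtained by taking the size-weighted average over the pieces of $W$.

Let $t_i=y_i(a)\in[-1,1]$, and let $\nu_i$ be the total mass of $x_{i^+}$ and $x_{i^-}$ outside $\{a,b\}$. Then $\|y_i-t_iz\|_1\le2\nu_i$ and $\sum_i\nu_i\le2ns_W\nu(\bar x)/\sigma$. Replacing every $y_i$ by $t_iz$ therefore changes the last term of $Q'$ by $O(\varepsilon)\nu(\bar x)$, with a constant independent of $G$. Fix $\varepsilon$ so that this is at most $\gamma\nu(\bar x)$. By (1),
$$Q'(x)\le\max Q+\frac{\kappa}{n^2}\Phi(t),\qquad\text{where }\ \Phi(t)=-\sum_{ij\in E(G)}t_it_j,\quad\kappa=\frac{\varepsilon\sigma^2z^{\top}Dz}{2}>0.\tag{2}$$

Equality is attained for every $t\in\{-1,1\}^n$. To see this, take $(x_{i^+},x_{i^-})$ to be $(e_a,e_b)$ if $t_i=1$ and $(e_b,e_a)$ otherwise. By the choice of $\sigma$, the remainder can be filled so that $\bar x=x^*$.

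The function $\Phi$ is multilinear, so its maximum on $[-1,1]^n$ is attained on $\{-1,1\}^n$. Hence any $x$ with $Q'(x)\ge\max Q'-\kappa/n^2$ gives $\Phi(t)\ge\max\Phi-1$. Round the coordinates of $t$ to $\pm1$, one at a time, without decreasing $\Phi$. On $\{-1,1\}^n$, the value of $\Phi$ is twice the size of the cut minus $|E(G)|$, so the result is a maximum cut.

Finally, the convex combinations have a common denominator $r$ independent of $G$, and the sizes become integers after scaling by $O(n)$. So Lemma 9, with $p$ polynomial in $n$, supplies such an $x$. $\square$

### 4.2 Proving NP-Hardness When $k=2$

Together with Proposition 8, the next theorem proves Theorem 1.

**Theorem 11.** *If $k=2$ and $\mathcal F$ has none of Properties (a)–(d), then MWTP($\mathcal F$) is NP-hard.*

**Proof:** Since (d) fails, it suffices by Theorem 10 to find a split block. Describe a point of $\Delta$ by its second coordinate. For $M\in K(\mathcal F)$, write
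$$M(y,x)=p_My+q_Mx+\delta_Mxy,$$
where $p_M=m_{21}-m_{11}$, $q_M=m_{12}-m_{11}$ and $\delta_M=\delta_M(1,2)$. This is the bilinear form of $M$ with the constant $m_{11}$ omitted.

Let $A$ be the symmetric part of a matrix violating (a), and put $p=p_A=q_A$ and $\delta=\delta_A<0$. If $0<p<-\delta$, then a single block with matrix $A$ is split, as $2py+\delta y^2$ is maximized only at $y=-p/\delta$. Otherwise $p\le0$ or $p+\delta\ge0$. Exchanging the two parts replaces $p$ by $-(p+\delta)$ and exchanges (b) with (c). So we may assume that $p\le0$.

We now choose $e\in\{0,1\}$ and matrices $M,E\in K(\mathcal F)$, with $E$ symmetric.

**Case 1: some $M\in K(\mathcal F)$ has $p_M>0$.** Let $e=0$ and $E=A$.

**Case 2: there is no such matrix.** By transposition, $q_M\le0$ for all $M$ as well. A matrix $M$ violating (b) then has $p_M+q_M+\delta_M>0$. Let $e=1$, and let $E$ be the symmetric part of $M$.

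In both cases $M(1,e)>M(0,e)$, while $A(1,e)\le A(0,e)$. So for small $s>0$, the segment from $A$ to $M$ contains a matrix $B$ with $B(1,e)-B(0,e)=-s(p+\delta/2)$. Take two blocks of sizes $1$ and $s$, with objective
$$Q(x,y)=E(x,x)+2sB(y,x)+s^2A(y,y).$$
Then $Q(e,y)=Q(e,0)+s^2|\delta|\,y(1-y)$.

We claim that $Q(x,y)\le Q(e,y)+O(s^4)$ for all $x,y\in[0,1]$. In Case 1 with $p<0$, we have $E(x,x)\le2px$. In Case 2, the function $E(x,x)$ is convex and $E(1,1)>0$, so $E(x,x)\le xE(1,1)$. In these two situations, moving $x$ away from $e$ loses $\Omega(|x-e|)$ in the first term of $Q$ and gains only $O(s|x-e|)$ in the second. In Case 1 with $p=0$, we have $B=A+O(s)$, so $q_B=O(s)$ and $\delta_B<0$. Hence
$$Q(x,y)-Q(0,y)\le\delta x^2+O(s^2)x\le O(s^4).$$
This proves the claim.

Thus, for small $s$, every point with $y\in\{0,1\}$ is worse than $(e,1/2)$. The second block is split. $\square$

### 4.3 Proving NP-Hardness for Arbitrary $k$

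**Theorem 12.** *If $\mathcal F_0$ fails Property ($*$) and $K(\mathcal F_0)$ lies in the interior of $K(\mathcal F)$ in $\mathbb R^{k\times k}$, then MWTP($\mathcal F$) is NP-hard.*

**Proof:** Take a pair $a,b$ at which $\mathcal F_0$ fails ($*$), with witnesses $\mu$, $A_{cd}$, $B_c$ and $h$. Put $z=e_a-e_b$ and $y_0=(e_a+e_b)/2$. There is a symmetric $E\in K(\mathcal F_0)$ with $z^{\top}Ez\le0$.

Choose a small $\lambda>0$, and then $s>0$ small compared with $\lambda$. Take a block $c$ of size $\mu_c$ for each $c$ with $\mu_c>0$, and a block $W$ of size $s$. Use the matrices
$$A'_{cd}=A_{cd}+\lambda(e_c\mathbf 1^{\top}+\mathbf 1e_d^{\top}),\qquad A'_{WW}=E'=E-\lambda zz^{\top},\qquad A'_{Wc}=B_c+(2\lambda y_0-sE'y_0)\mathbf 1^{\top}.$$
They are close to $K(\mathcal F_0)$, so they lie in $K(\mathcal F)$.

Given $x$, put $u=\sum_c\mu_c(1-x_c(c))$ and replace every $x_c$ by $e_c$. By condition 1 for a contested pair, the terms not involving $W$ increase by at least $2\lambda u$. The other terms change by $O(su)$. So every maximizer has $x_c=e_c$ for all blocks $c$.

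With these values fixed, the objective as a function of $y=x_W$ is, up to a constant,
$$2s\,y^{\top}\bigl(h+\lambda(e_a+e_b)\bigr)+s^2(y-y_0)^{\top}E'(y-y_0).$$
By condition 2, its partial derivative at any $c\notin\{a,b\}$ is smaller than that at $a$ by at least $2s\lambda-O(s^2)>0$. Hence a maximizer has the form $y=y_0+\tau z$. On this segment the first term is constant, and the second is $s^2\tau^2z^{\top}E'z$ with $z^{\top}E'z\le-4\lambda$. So $y=y_0$, and $W$ is split between $a$ and $b$.

Since $K(\mathcal F)$ has nonempty interior, the linear function $M\mapsto\delta_M(a,b)$ is not constant on $\mathcal F$. Now apply Theorem 10. $\square$

**Proof of Theorem 2:** Part 1 is Theorem 7.

For part 2, regard $\mathcal F$ as a point of $\mathbb R^{mk^2}$. By the Tarski–Seidenberg theorem [4], Property ($*$) is equivalent to a Boolean combination of sign conditions on finitely many nonzero integer polynomials. Let $\Pi_1$ be their product. The truth value of ($*$) is constant near any point where $\Pi_1\ne0$.

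The directions of the affine hull of $K(\mathcal F)$ are spanned by the antisymmetric parts of the matrices and the differences of their symmetric parts. As $m>k(k+1)/2$, these can span $\mathbb R^{k\times k}$. So there is a nonzero integer polynomial $\Pi_2$, a multiple of a determinant, such that $K(\mathcal F)$ has nonempty interior whenever $\Pi_2(\mathcal F)\ne0$. Put $\Pi=\Pi_1\Pi_2$.

Suppose that $\Pi(\mathcal F)\ne0$ and ($*$) fails. The average $\bar M$ of the $m$ matrices and their transposes is symmetric and lies in the interior of $K(\mathcal F)$. For small $\lambda>0$, the family $\mathcal F_0=\{(1-\lambda)M+\lambda\bar M:M\in\mathcal F\}$ still fails ($*$). Its hull $K(\mathcal F_0)=(1-\lambda)K(\mathcal F)+\lambda\bar M$ lies in the interior of $K(\mathcal F)$. Theorem 12 completes the proof. $\square$

## 5 Proving the Trichotomy for Three Parts

Consider an instance of MWTP($\mathcal F_\alpha$). For $X\subseteq V(T)$ and an integer $t\ge0$, let
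$$g(X)=\#\{R\text{-arcs with tail in }X\}+2\,\#\{S\text{-arcs leaving }X\}-|X|,\qquad\pi(t)=\bigl\|\alpha(t-1)+\tfrac12\bigr\|^2 .$$

**Lemma 13.** *A set $X$ equals $X_2\cup X_3$ for some optimal partition if and only if it minimizes $\beta g(X)+\pi(|X|)$. Every such set has $g(X)\le\min g+1$.*

**Proof:** Let $X=X_2\cup X_3$, $t=|X|$ and $j=|X_3|$. Put $\varphi_v=0,\,-\alpha,\,1-\alpha$ for $v$ in $X_1,X_2,X_3$, respectively. All three matrices contain $Z$ as a summand, and its total contribution is
$$\sum_v\varphi_v^2-\Bigl(\sum_v\varphi_v\Bigr)^2=t\alpha^2+j(1-2\alpha)-(j-\alpha t)^2=\beta t+\bigl(\tfrac12-\alpha\bigr)^2-\bigl(j-\alpha(t-1)-\tfrac12\bigr)^2 .$$
Therefore
$$w^P(T)=\bigl(\tfrac12-\alpha\bigr)^2-\beta g(X)-\bigl(j-\alpha(t-1)-\tfrac12\bigr)^2 .$$
For every $t\ge0$, an integer nearest to $\alpha(t-1)+\frac12$ lies in $[0,t]$. So the best choice of $j$ makes the last square equal to $\pi(t)$. The second statement holds because $0\le\pi\le\frac14<2\beta$. $\square$

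We call such a set $X$ *optimal*. The next proof describes minimum cuts by a residual network [14] and enumerates sets with few generators, as in congruency-constrained submodular minimization [13].

**Lemma 14.** *Given an instance and a positive integer $q$, we can compute in time $n^{O(q)}$, without knowing $\alpha$, a list of sets that contains an optimal set whenever $\|q\alpha\|\le1/(2n)$.*

**Proof:** Add a source $s$ and a sink $s'$. Give each $S$-arc capacity 2. For each vertex $v$, add an arc $sv$ of capacity 1, and an arc $vs'$ whose capacity is the number of $R$-arcs with tail $v$. In the network formed by these arcs, the cut $X\cup\{s\}$ has capacity $g(X)+n$. Compute an integral maximum flow, and regard the residual network as a multigraph with unit arcs. Then exactly $g(X)-\min g$ residual arcs leave $X\cup\{s\}$.

Put $\emptyset$ on the list, and suppose that $X^*\ne\emptyset$ is optimal. By Lemma 13, at most one residual arc leaves $X^*\cup\{s\}$. By trying all possibilities, we may delete this arc, if it exists. Let $\mathcal L$ be the family of sets $X\subseteq V(T)$ such that no remaining arc leaves $X\cup\{s\}$. Then $X^*\in\mathcal L$, and $g(X)\le g(X^*)$ for all $X\in\mathcal L$.

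Write $\alpha=p/q+\eta$ with $|\eta|\le1/(2qn)$. For $1\le t\le n$ with $t\equiv|X^*|\pmod q$, we have
$$\alpha(t-1)+\tfrac12\equiv\zeta+\eta(t-1)\pmod1,$$
where $\zeta$ is a fixed multiple of $1/(2q)$. The function $\|\cdot\|$ is monotone between consecutive multiples of $1/(2q)$, so $\pi$ is monotone on these values of $t$. Among the nonempty members of $\mathcal L$ of size congruent to $|X^*|$, choose a minimal $X'\subseteq X^*$ and a maximal $X''\supseteq X^*$. One of these two sets is optimal.

Remove from $X'$ the vertices reachable from $s$, and consider the initial strong components of the rest. Deleting any union of these components from $X'$ leaves a member of $\mathcal L$. Among any $q$ integers, some nonempty subcollection has sum divisible by $q$. So, by minimality, there are at most $q$ such components. Hence $X'$ consists of the vertices reachable from $s$ or from one of at most $q$ further vertices.

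Symmetrically, $V(T)\setminus X''$ consists of the vertices that can reach $s'$ or one of at most $q$ further vertices. We list all sets of these two forms. $\square$

A set of vertices of a digraph is *closed* if no arc leaves it. The problem Exact Closure asks whether an oriented graph has a closed set of a given size $\ell$. It is NP-hard, by the following standard reduction from Clique. Given $G$ and $c$ with $\binom c2\le|E(G)|$, replace each vertex by a directed cycle of length $|E(G)|+3$. Replace each edge by a vertex with an arc to the cycle of each of its ends. Closed sets of size $c(|E(G)|+3)+\binom c2$ correspond to $c$-cliques.

For irrational $\alpha$, put $\theta(N)=\min_{1\le h\le N}\|h\alpha\|>0$.

**Lemma 15.** *Let $\alpha$ be irrational. From an oriented graph $H$ on $N$ vertices and an integer $b\ge3$, we can build, in time polynomial in $N+b$, an instance $T_b$ with the following property. If $H$ has a closed set of size $\ell$, then for some $b\le3+N/\theta(N)$, every optimal set of $T_b$ meets $V(H)$ in such a set.*

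**Proof:** Add to $H$ a disjoint directed cycle $B$ of length $b$, and assign $S$ to all arcs so far. Add an $R$-arc from every vertex of $H$ to a fixed vertex of $B$. Join all remaining pairs by $Z$-arcs.

Now $g(X)$ is twice the number of $S$-arcs leaving $X$, minus $|X\cap B|$. It equals $-b$ if $X=B\cup Y$ with $Y$ closed in $H$, and is at least $2-b$ otherwise. By Lemma 13, the optimal sets are the sets $B\cup Y$ for which $Y$ minimizes $\pi(b+|Y|)$ among closed sets.

Let $h\le N$ attain $\theta=\theta(N)$. As $b$ runs through $3+ih$ for $0\le i\le1/\theta$, the point $\alpha(b+\ell-1)+\frac12$ moves around $\mathbb R/\mathbb Z$ in steps of length $\theta$. So for one such $b$ it lies within $\theta/2$ of an integer.

For every other $\ell'\in\{0,\dots,N\}$, we have $\|\alpha(\ell'-\ell)\|\ge\theta$, and hence $\pi(b+\ell')\ge\theta^2/4\ge\pi(b+\ell)$. If the two values of $\pi$ were equal, then $\alpha(\ell'-\ell)$ or $\alpha(2b+\ell+\ell'-2)$ would be an integer, which is impossible. So $\ell$ is the unique best size. $\square$

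**Proof of Theorem 3:** For part 1, apply Lemma 14 with $q$ the denominator of $\alpha$, and try every value of $|X_3|$ for every listed set.

For part 2, we have $1/\theta(N)\le N^{O(1)}$ for $N\ge2$. So we can solve Exact Closure by trying polynomially many $b$ in Lemma 15 and checking the sets returned.

For part 3, let $L$ and $\varepsilon$ witness $\mathsf{NP}\not\subseteq\textsf{io-SUBEXP}$.

*The problem is not polynomial.* Suppose it is. Reduce $L$ to Exact Closure, so that inputs of length $n\ge2$ give graphs with $N\le n^c$ vertices. Solve $T_b$ for all $b\le3+2(n+1)^{2c}$, under all sign patterns, and accept if a closed set of the required size appears. This takes polynomial time and never accepts wrongly.

Let $q_i$ be the denominators of the continued fraction convergents of $\alpha$. Their best-approximation property gives $\theta(N)\ge\|q_{i-1}\alpha\|>1/(2q_i)$ for $N<q_i$ and large $i$. If $n^c<q_i\le(n+1)^c$, then Lemma 15 shows that our algorithm is correct on all inputs of length $n$. This happens for infinitely many $n$, a contradiction.

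*The problem is not NP-hard.* Suppose it is. Then some algorithm with an oracle for MWTP($\mathcal F_\alpha$) finds certificates for $L$ in time $n^c$, for some constant $c$. Run it once for each $q\le n^{\varepsilon/2}$ and each sign pattern for comparing partitions of at most $n^c$ vertices. Answer every query by the partition that is best, under that pattern, among those arising from Lemma 14. Accept if some run yields a valid certificate. The total time is $n^{O(n^{\varepsilon/2})}=O(2^{n^\varepsilon})$.

This algorithm is correct on length $n$ whenever some $q\le n^{\varepsilon/2}$ satisfies $\|q\alpha\|\le1/(2n^c)$. As $\alpha$ is Liouville, this holds for infinitely many $q$ with $n=\lceil q^{2/\varepsilon}\rceil$, again a contradiction. $\square$

Part 3 applies to numbers for which sign tests are easy. Take $\alpha=\sum_{j\ge2}2^{-j!}$ and a nonzero integer polynomial of degree at most two, with coefficients bounded in absolute value by $H$. At the first partial sum with denominator $q>6H$, the polynomial has absolute value at least $q^{-2}$. Its value at $\alpha$ differs from its value there by less than $6Hq^{-3}$, so the two signs agree.

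## 6 Discussion

Requiring all pairs to interact with unit weight changes the complexity of MWDP. With two parts, it adds only Property (d). With more parts, the strict form of Property (a) on each contested pair is enough for tractability. For generic families of more than $k(k+1)/2$ matrices it is also necessary, unless $\mathsf P=\mathsf{NP}$.

We have not classified the families on the hypersurface of Theorem 2, nor generic families with few matrices. The latter need a different criterion in general, since a single $2\times2$ matrix always has Property (d). It would also be interesting to know whether all rational $3\times3$ families obey a dichotomy. Finally, the exponent in Theorem 7 depends on $\mathcal F$, and we do not know whether it can be bounded in terms of $k$ alone.
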